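\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}'}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{On Complete Description of Non-uniqueness\\ for Phase Retrieval in Multidimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We describe all compactly supported solutions of the phase retrieval problem in any dimension. Every part of the zero divisor of the Fourier transform can be flipped, and the convex hulls of the supports of two solutions are exactly the pairs $M+M'$, $-M+M'$ with $M$, $M'$ convex and compact. The solutions themselves need not be convolutions. For $d\ge2$, $N\ge2$ and any bounded open $D\subset\R^d$, we construct a dense set of smooth functions having exactly $N$ essentially different solutions, each with support $\overline D$ and with no non-trivial convolution factor. We also describe the solutions with strongly disconnected support.

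\section{Introduction}

Let $\E$ be the space of compactly supported distributions on $\R^d$. In phase retrieval, one has to recover $f\in\E$ from the restriction of $|\hat f|$ to $\R^d$, where
\[
\hat f(z)=\int_{\R^d}e^{-izx}f(x)\,dx,\quad z\in\C^d. \tag{1}
\]
We call $g\in\E$ a \emph{solution for $f$} if $|\hat g|=|\hat f|$ on $\R^d$. The trivial solutions, said to be \emph{associated} to $f$, are
\[
e^{i\alpha}f(x-y),\quad e^{i\alpha}\tilde f(x-y),\quad\text{where }\tilde f(x)=\overline{f(-x)},\ \alpha\in\R,\ y\in\R^d. \tag{2}
\]

For $d=1$, the problem was settled by Walther [20] and Hofstetter [8]. Any set of zeros of $\hat f$ may be conjugated, all solutions arise in this way, and the supporting interval is preserved up to a shift. Sufficiently disconnected supports on the line are treated in [6].

For $d\ge2$, irreducibility of $\hat f$ implies uniqueness [18], and any two solutions are related by conjugating an entire factor of $\hat f$; see [1], [16], [19] and Section 4 of [7]. In the converse statement of [7], the exponential type of the flipped product is a hypothesis. The question of whether reducibility leads to non-uniqueness is raised in Section 7 of [2]. Recently, for indicator functions of two convex bodies with the same Fourier modulus, a factorization into functions of exponential type was obtained in [13].

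Novikov and Xu [14] gave large classes of examples of non-uniqueness for $d\ge2$, including examples with disconnected support, by means of oblique tensorization and differential operators. Finite difference operators are used in [15]; see also [11]. These constructions rest on convolutions, the model being
\[
f=u*v,\qquad g=\tilde u*v,\qquad u,v\in\E. \tag{3}
\]
For finite sums of point masses, (3) covers all cases up to association; see [16], [17]. It is pointed out in [14] that a proper multidimensional analog of Walther's theorem is missing.

In this article, we obtain the following results.

First, we give such an analog. Every flip is admissible, with no growth hypothesis. This yields the exact number of solutions and a criterion for uniqueness; see Theorem 3.1.

Second, we find all possible pairs of convex hulls of the supports of two solutions. They are precisely the pairs produced by (3); see Theorem 3.2.

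Third, we show that (3) does not describe the solutions themselves. We construct examples of non-uniqueness having no convolution structure, with prescribed support and a prescribed number of solutions; see Theorem 3.3. This strengthens Theorems 3.3 and 3.5 of [14].

Fourth, we describe the solutions with strongly disconnected support; see Theorem 3.4.

\section{Preliminaries}

For $f\in\E\setminus\{0\}$, let $K_f$ be the convex hull of $\supp f$. Let $H_K(y)=\max_{x\in K}xy$. For an entire function $F$, put $F^*(z)=\overline{F(\bar z)}$. Then $\hat f^*$ is the Fourier transform of $\tilde f$, and $g$ is a solution for $f$ if and only if $\hat g\hat g^*=\hat f\hat f^*$ on $\C^d$.

By the Paley--Wiener--Schwartz theorem, an entire $F$ is the Fourier transform of a distribution supported in a convex compact set $K$ if and only if, for some $C$ and $m$,
\[
|F(z)|\le C(1+|z|)^me^{H_K(\im z)},\quad z\in\C^d. \tag{4}
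\]
The Titchmarsh--Lions theorem states that
\[
K_{u*v}=K_u+K_v,\quad u,v\in\E\setminus\{0\}. \tag{5}
\]
See Theorems 7.3.1 and 4.3.3 of [9].

The divisor $\dv F$ of an entire function $F\not\equiv0$ is the formal sum of the irreducible components of its zero set, taken with their multiplicities. The image of a divisor $Z$ under $z\mapsto\bar z$ is denoted by $\overline Z$, so that $\dv F^*=\overline{\dv F}$. We use basic properties of analytic sets as in [5].

\medskip
\textbf{Theorem 2.1 (Lelong, Stoll)}: \textit{Let $F\not\equiv0$ be entire of order at most $1$ on $\C^d$, and let $0\le Z\le\dv F$. Then $Z=\dv P$ for an entire $P$ of order at most $1$. This $P$ is unique up to multiplication by the exponential of an affine function.}
\medskip

See Chapter 3 of [12]. By a \emph{factor} of $F$, we mean an entire function $P$ of order at most $1$ with $\dv P\le\dv F$. By Theorem 2.1, $F/P$ is then a factor as well.

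We also need the following classical facts; see [3] for (A)--(C) and Section 4.1 of [9] for (D).

(A) (Phragm\'en--Lindel\"of) Let $v$ be subharmonic near the closed upper half-plane, with $v(\tau)\le C(1+|\tau|)$ there, $v\le0$ on $\R$, and $\limsup_{s\to+\infty}v(is)/s\le c$. Then $v(\tau)\le c\im\tau$ for $\im\tau\ge0$. As a standard consequence, an entire function of exponential type with polynomial growth on $\R^d$ satisfies (4) for some $K$.

(B) (Ahlfors--Heins) If $w\ne0$ is a compactly supported distribution on $\R$ and $s=\max\supp w$, then $t^{-1}\log|\hat w(te^{i\theta})|\to s\sin\theta$ as $t\to+\infty$, for almost all $\theta\in(0,\pi)$.

(C) (Lindel\"of) For a non-zero entire function of exponential type on $\C$, the sums $\sum_{0<|\zeta|\le r}1/\zeta$ over its zeros are bounded in $r$.

(D) A family of plurisubharmonic (psh) functions on $\C^d$ that vanish at $0$ and are locally uniformly bounded above is precompact in $L^1_{loc}$, with psh limits. If $u$ is psh and $\chi_\epsilon$ is a standard radial mollifier, then $u*\chi_\epsilon\downarrow u$ pointwise as $\epsilon\downarrow0$. Hence an inequality between psh functions that holds almost everywhere holds everywhere.

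\section{The main results}

\subsection{Description of all solutions}

Let $f\in\E\setminus\{0\}$. Let $\{V_j,\overline{V_j}\}$, $j\in J$, be all the pairs of irreducible components of $\dv(\hat f\hat f^*)$ with $V_j\ne\overline{V_j}$, and let $\mu_j$ be the multiplicity of $V_j$ in this divisor. These objects depend on the data $|\hat f|$ only. Let $N(f)$ be the number of solutions for $f$ up to association.

\medskip
\textbf{Theorem 3.1}: \textit{Let $d\ge1$ and $f\in\E\setminus\{0\}$. Then:}

\textit{(i) for every factor $P$ of $\hat f$, there is a solution $f^P\in\E$ for $f$ such that}
\[
\widehat{f^P}=\hat f\,P^*/P, \tag{6}
\]

\textit{(ii) every solution for $f$ is of this form,}

\textit{(iii) $N(f)=\big\lceil\frac12\prod_{j\in J}(\mu_j+1)\big\rceil$ if $J$ is finite, and $N(f)$ is the cardinality of the continuum otherwise. In particular, $N(f)=1$ if and only if $\sum_j\mu_j\le1$.}
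\medskip

Item (ii) is essentially known, as recalled in Section 1. The new point is item (i): by Theorem 2.1, it allows one to flip an arbitrary part of $\dv\hat f$. All solutions belong to $L^2$, or to $C^\infty$, whenever $f$ does. Theorem 3.1 of [14] corresponds to divisors made of hyperplanes $\omega z=\zeta$ with finitely many real directions $\omega$. Theorem 3.3 of [14] corresponds to polynomial $P$.

The next theorem is the multidimensional form of Walther's statement on supports.

\medskip
\textbf{Theorem 3.2}: \textit{Let $K$, $L$ be non-empty convex compact sets in $\R^d$.}

\textit{(i) If $K=K_f$ and $L=K_g$, where $g$ is a solution for $f\in\E\setminus\{0\}$, then there are convex compact sets $M$, $M'$ such that}
\[
K=M+M',\qquad L=-M+M'. \tag{7}
\]

\textit{(ii) Conversely, if (7) holds, then such $f$, $g$ exist. They can be chosen non-negative, and also smooth if $K$ has interior points.}

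\textit{(iii) For $d\ge3$, condition (7) is strictly stronger than $K-K=L-L$.}
\medskip

The equality $K-K=L-L$ is the classical constraint, obtained by applying (5) to $f*\tilde f=g*\tilde g$. To illustrate (7), let $K_f$ be a simplex, or any other set whose Minkowski summands are all homothetic to it. Then the possible sets $K_g$ are exactly the translates of $(1-t)K_f-tK_f$, $0\le t\le1$.

Theorems 3.1 and 3.2 are proved in Sections 4 and 5.

\subsection{Non-uniqueness without convolution structure}

If all solutions were related by (3), then (7) would follow from (5). The next theorem shows that they are not.

\medskip
\textbf{Theorem 3.3}: \textit{Let $d\ge2$, $N=n+1\ge2$, and let $D\subset\R^d$ be non-empty, bounded and open. Let $\psi\in C_c^\infty(D)$, let $\mathcal A\ne0$ be a differential operator with constant coefficients and adjoint $\mathcal A^*$, and let $l\in\mathbb N$, $\epsilon>0$. Then there are $f_0,\dots,f_n\in C^\infty(\R^d)$ such that:}

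\textit{(i) $\supp f_j=\overline D$ and $\|f_j-\mathcal A^{n-j}(\mathcal A^*)^j\psi\|_{C^l}<\epsilon$ for all $j$,}

\textit{(ii) $f_0,\dots,f_n$ are pairwise non-associated solutions for $f_0$, and $N(f_0)=N$,}

\textit{(iii) no $\hat f_j$ is a product of two entire functions of exponential type that both have zeros. In particular, if $f_j=u*v$ with $u,v\in\E$, then $u$ or $v$ is a multiple of a Dirac mass.}
\medskip

Taking $\mathcal A=\mathrm{Id}$, we see that such functions are dense in $L^2(D)$ for each $N\ge2$. Taking $N=2$, we see that every pair $\mathcal A\psi$, $\mathcal A^*\psi$ from [14] is a limit of such pairs, so the two solutions need not be close to each other. The set $D$ may have any number of components, and the asymmetry assumption of Theorem 3.5 of [14] is not needed.

Item (iii) also shows that Theorem 3.1(ii) becomes false if $P$ and $\hat f/P$ are required to be of exponential type, as they are in the informal description (17), (18) of [14]. Item (iii) has no counterpart for $d=1$, where each zero gives a linear factor.

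Theorem 3.3 is proved in Section 6.

\subsection{The case of strongly disconnected support}

Let $D_1,\dots,D_n$, $n\ge2$, be disjoint bounded convex open sets in $\R^d$, and let
\[
f=\sum_{k=1}^nf_k,\quad f_k\in\E\setminus\{0\},\quad\supp f_k\subset D_k. \tag{8}
\]
The separation condition of [6] has the following form in $\R^d$:
\[
(D_j-D_k)\cap(D_l-D_m)=\emptyset\quad\text{if }j\ne k\text{ and }(j,k)\ne(l,m). \tag{9}
\]

\textbf{Theorem 3.4}: \textit{Let $f$ be as in (8).}

\textit{(i) If $P$ is a common factor of $\hat f_1,\dots,\hat f_n$, then $f^P=\sum_kf_k^P$, and there are convex compact sets $M,M_1,\dots,M_n$ such that}
\[
K_{f_k}=M+M_k,\qquad K_{f_k^P}=-M+M_k,\qquad k=1,\dots,n. \tag{10}
\]

\textit{(ii) Assume (9), and let $g=\sum_kg_k$, where $g_k\in\E$, $\supp g_k\subset D_k$. Then $g$ is a solution for $f$ if and only if, for some common factor $P$, either $g_k=f_k^P$ for all $k$, or $n=2$ and $\tilde g_2=f_1^P$, $\tilde g_1=f_2^P$.}
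\medskip

Thus, one and the same summand $M$ is reflected in all components. Theorem 3.4 is proved in Section 7.

\section{Proof of Theorem 3.1}

\textbf{Lemma 4.1}: \textit{Let $F=\hat f$, where $f\in\E$ and $F(0)\ne0$, and let $P$ be a factor of $F$. Then $G=FP^*/P$ and $A(z)=P(z)P^*(-z)$ are of exponential type.}
\medskip

The estimate for $A$ is close to Lemma 2.2 of [13], which concerns indicators of convex bodies and divisors invariant under $z\mapsto-\bar z$. The last step of the proof is taken from there.

\medskip
\emph{Proof.} We may assume that $F(0)=P(0)=1$. Let $\omega\in\mathbb S^{d-1}$ and $\varphi(\tau)=F(\tau\omega)$. The constants $C$, $C_j$, $R$, $m$ below do not depend on $\omega$. By (4), with an integer $m\ge0$,
\[
|\varphi(\tau)|\le C|\tau+i|^me^{R\im\tau},\quad\im\tau\ge0.
\]
Choose $\rho>0$ such that $|F(z)|\ge1/2$ for $|z|\le\rho$. By Jensen's formula, $\varphi$ has at most $C_1r$ zeros in $|\tau|\le r$, for all $r>0$.

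The function $\Phi(\tau)=C^{-1}(\tau+i)^{-m}e^{iR\tau}\varphi(\tau)$ is bounded by $1$ in the upper half-plane, and $|\Phi(i\rho)|$ is bounded away from $0$ uniformly in $\omega$. Divide $\Phi$ by the Blaschke factors of its zeros $\zeta$. Using $-\log s\ge(1-s^2)/2$ and $|\zeta|\ge\rho$, we get
\[
-\log|\Phi(i\rho)|\ge-\sum_{\im\zeta>0}\log\Big|\frac{i\rho-\zeta}{i\rho-\bar\zeta}\Big|
\ge\sum_{\im\zeta>0}\frac{2\rho\im\zeta}{|i\rho-\bar\zeta|^2}\ge\frac\rho2\sum_{\im\zeta>0}\frac{\im\zeta}{|\zeta|^2}.
\]
Together with the same estimate for $-\omega$, this gives
\[
\sum_{\varphi(\zeta)=0}|\im(1/\zeta)|\le C_2. \tag{11}
\]

By Hadamard's theorem,
\[
P(\tau\omega)=e^{c\tau}\prod_j(1-\tau/\zeta_j)e^{\tau/\zeta_j},\qquad c=\omega\cdot\nabla P(0),
\]
where the $\zeta_j$ form a part of the zeros of $\varphi$, counted with multiplicity. Thus, away from these zeros, $G(\tau\omega)$ is the limit of the entire functions
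\[
\varphi_\nu(\tau)=e^{i\kappa_\nu\tau}\varphi(\tau)\prod_{j\le\nu}\frac{1-\tau/\bar\zeta_j}{1-\tau/\zeta_j},\qquad
\kappa_\nu=-2\im\Big(c+\sum_{j\le\nu}1/\zeta_j\Big).
\]
Here $|\kappa_\nu|\le C_3$ by (11), $|\varphi_\nu|=|\varphi|$ on $\R$, and the rational factor is bounded at infinity. By (A),
\[
|\varphi_\nu(\tau)|\le C|\tau+i|^me^{(R+C_3)\im\tau},\quad\im\tau\ge0.
\]
The same bound follows for $G(\tau\omega)$. The lower half-plane is covered by passing to $-\omega$.

Next, $(1-\tau/\zeta)(1+\tau/\bar\zeta)=1-2i\tau\im(1/\zeta)-\tau^2/|\zeta|^2$. Hence (11) and the bound on the number of zeros give
\[
\log|A(\tau\omega)|\le(2|c|+4C_2)|\tau|+\sum_j\log\big(1+|\tau|^2/|\zeta_j|^2\big)\le(2|c|+4C_2+\pi C_1)|\tau|.
\]

So both $E=G$ and $E=A$ satisfy $|E(\tau x)|\le C_4e^{C_4|\tau||x|}$ for $\tau\in\C$, $x\in\R^d$. For $z\in\C^d$ and $|s|=1$, we have $z+s^2\bar z=2s\operatorname{Re}(\bar sz)$. The maximum principle for $s\mapsto E(z+s^2\bar z)$ now gives $|E(z)|\le C_4e^{2C_4|z|}$. Lemma 4.1 is proved.

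\medskip
\emph{Item (i).} Multiplication by $e^{-i\xi x}$, $\xi\in\R^d$, preserves supports and shifts Fourier transforms by $\xi$. This shift commutes with $F\mapsto F^*$. So we may assume that $\hat f(0)\ne0$. By Lemma 4.1, $\hat fP^*/P$ is of exponential type. Its modulus on $\R^d$ is $|\hat f|$, which grows at most polynomially. It remains to use (A) and (4).

\emph{Item (ii).} Let $F=\hat f$, and let $Y\ge0$ be a divisor such that
\[
Y+\overline Y=\dv(FF^*). \tag{12}
\]
Then $\Delta=\dv F-Y$ satisfies $\overline\Delta=-\Delta$. So $\Delta=Z-\overline Z$, where $Z$ is the positive part of $\Delta$. We have $0\le Z\le\dv F$, and $Z$, $\overline Z$ have no common component. For a factor $P$ with $\dv P=Z$, we get $\dv\widehat{f^P}=Y$.

If $g$ is a solution, then $Y=\dv\hat g$ satisfies (12). By Theorem 2.1, $\hat g/\widehat{f^P}$ is the exponential of an affine function. It is unimodular on $\R^d$, so it equals $e^{i\alpha-iyz}$ with real $\alpha$, $y$. Replacing $P$ by $Pe^{-(i\alpha-iyz)/2}$, we obtain $g=f^P$.

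\emph{Item (iii).} The last two paragraphs show that the divisors of solutions are exactly the $Y\ge0$ satisfying (12). They also show that two solutions are associated if and only if their divisors are equal or conjugate. Condition (12) fixes the multiplicities of the self-conjugate components. Therefore, $Y$ is given by a free choice of the multiplicities $k_j\in\{0,\dots,\mu_j\}$ of the $V_j$. Conjugation acts by $k_j\mapsto\mu_j-k_j$ and has at most one fixed point. Since $J$ is at most countable, counting the orbits gives item (iii).

Theorem 3.1 is proved.

\section{Proof of Theorem 3.2}

Item (i) follows from Theorem 3.1(ii) and the case $n=1$ of the next lemma.

\medskip
\textbf{Lemma 5.1}: \textit{Let $f_1,\dots,f_n\in\E\setminus\{0\}$, $n\ge1$, and let $P$ be a common factor of all $\hat f_k$. Then (10) holds for some convex compact sets $M,M_1,\dots,M_n$.}
\medskip

We use scaling limits of psh functions, as in [10]; Step 2 adapts a property known in that theory. Since $P$ may have infinite type and irregular growth, we first symmetrize it and then average over scales.

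\medskip
\emph{Proof. Step 1: limit functions.} After a real shift in the Fourier domain and a normalization, $\hat f_k(0)=P(0)=1$. Put
\[
Q_k=\hat f_k/P,\qquad A(z)=P(z)P^*(-z),\qquad B_k(z)=Q_k(z)Q_k^*(-z).
\]
By Lemma 4.1, $A$ and $B_k$ are of exponential type. For $E$ of exponential type with $E(0)=1$, let
\[
u_t^E(z)=\frac1t\log|E(tz)|,\quad t\ge1,\qquad U_T^E=\frac1{\log T}\int_1^Tu_t^E\,\frac{dt}t,\quad T>1.
\]
These functions are psh, vanish at $0$, and are at most $C(1+|z|)$. By (D), they are bounded in $L^1_{loc}$. Moreover, along a sequence $T_\nu\to\infty$, we have $U^A_{T_\nu}\to a$ and $U^{B_k}_{T_\nu}\to b_k$ for all $k$, where $a$, $b_k$ are psh and at most $C(1+|z|)$.

For $\lambda>1$,
\[
\lambda^{-1}U_T^E(\lambda z)-U_T^E(z)=\frac1{\log T}\Big(\int_T^{\lambda T}-\int_1^\lambda\Big)u_t^E(z)\,\frac{dt}t\to0\quad\text{in }L^1_{loc}.
\]
So $a$ and $b_k$ are positively homogeneous of degree $1$. Like $|A|$ and $|B_k|$, they are invariant under $z\mapsto-\bar z$.

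\emph{Step 2: values on $i\R^d$.} Suppose that $w\in\E$, $\hat w(0)=1$, and $U^{\hat w}_{T_\nu}$ converges to a psh function $U$. Write $H=H_{K_w}$ and $u_t=u_t^{\hat w}$. We claim that
\[
U(z)\le H(\im z),\quad z\in\C^d,\qquad U(iy)=H(y),\quad y\in\R^d. \tag{13}
\]
The inequality follows from (4). By upper semicontinuity, it suffices to prove that $U(iy)\ge H(y)$ for $y\ne0$.

For $\xi\in\R^d$, the function $\tau\mapsto\hat w(\xi+\tau y)$ is the Fourier transform of the distribution $w_\xi$ on $\R$ given by $\langle w_\xi,\phi\rangle=\langle w,e^{-i\xi x}\phi(xy)\rangle$. Let $\eta>0$, and take a test function $\phi$ supported in $(H(y)-\eta,\infty)$ and equal to $1$ near $H(y)$. Then $\phi(xy)w\ne0$, so $\langle w_\xi,\phi\rangle\ne0$ for some $\xi$. For this $\xi$, we have $s=\max\supp w_\xi>H(y)-\eta$. By (B), for almost all $\theta\in(0,\pi)$,
\[
u_t(e^{i\theta}y+\xi/t)\to s\sin\theta,\quad t\to\infty.
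\]
For fixed $\epsilon$, the functions $u_t*\chi_\epsilon\ge u_t$ are locally bounded and locally Lipschitz, uniformly in $t$. Hence $\liminf_{t\to\infty}(u_t*\chi_\epsilon)(e^{i\theta}y)\ge s\sin\theta$. Averaging in $t$ gives $(U*\chi_\epsilon)(e^{i\theta}y)\ge s\sin\theta$. Let $\epsilon\to0$, and then let $\theta\to\pi/2$, using upper semicontinuity. We get $U(iy)>H(y)-\eta$, which proves (13).

Now fix $k$, and write $f=f_k$, $g=f_k^P$, $B=B_k$, $b=b_k$. We have
\[
(AB)(z)=\hat f(z)\hat f^*(-z),\qquad(A^*B)(z)=\hat g(z)\hat g^*(-z).
\]
These are the Fourier transforms of $f*\bar f$ and $g*\bar g$. The corresponding limits are $a(z)+b(z)$ and $a(\bar z)+b(z)$. By (5) and (13),
\[
a(z)+b(z)\le2H_{K_f}(\im z), \tag{14}
\]
\[
a(iy)+b(iy)=2H_{K_f}(y),\qquad a(-iy)+b(iy)=2H_{K_g}(y). \tag{15}
\]
In particular, $a(iy)$ and $b(iy)$ are finite. It remains to show that they are convex in $y$.

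\emph{Step 3: $a=b=0$ on $\R^d$.} Let $y\in\R^d$. In the half-plane $\im\tau>0$, the function
\[
a(\tau y)+b(\tau y)-2H_{K_f}(y)\im\tau
\]
is subharmonic. It is non-positive by (14) and vanishes at $\tau=i$ by (15). So it vanishes identically. Thus the subharmonic functions $a(\tau y)$, $b(\tau y)$ have a harmonic sum, and both are harmonic. Being homogeneous of degree $1$, they are linear in $\operatorname{Re}\tau$ and $\im\tau$. Being invariant under $\tau\mapsto-\bar\tau$, they are multiples of $\im\tau$. Letting $\tau\to1$, we get $a(y)\ge0$ and $b(y)\ge0$ by upper semicontinuity. By (14), $a(y)=b(y)=0$.

\emph{Step 4: convexity.} For $x,y\in\R^d$, the function $v(\tau)=a(x+\tau y)$ vanishes on $\R$, and
\[
\limsup_{s\to+\infty}v(is)/s=\limsup_{s\to+\infty}a(x/s+iy)\le a(iy).
\]
By (A), $a(x+iy)\le a(iy)$. Therefore,
\[
a(i\im z)=\sup_{x\in\R^d}a(z+x).
\]
This supremum of psh functions is upper semicontinuous, so it is psh. It does not depend on $\operatorname{Re}z$, so it is convex. By homogeneity, $a(iy)=2H_M(y)$ for a convex compact set $M$, which does not depend on $k$. In the same way, $b_k(iy)=2H_{M_k}(y)$. Now (15) is (10). Lemma 5.1 is proved.

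\medskip
\emph{Item (ii).} Use (3), where $u$, $v$ are positive measures with supports $M$, $M'$ and with smooth densities on the affine hulls of these sets. If $K$ has interior points, the directions of the two affine hulls span $\R^d$. Then $|\hat f|=|\hat g|=|\hat u\hat v|$ decreases rapidly on $\R^d$, so $f$ and $g$ are smooth.

\emph{Item (iii).} It suffices to treat $d=3$. For $d>3$, one takes products with a cube and notes that (7) is preserved by projections. Let
\[
H(y)=|y|+\tfrac34\,p(y)/|y|^2,\qquad p(y)=y_1y_2y_3,\qquad H(0)=0.
\]
For $|y|=1$, put $q=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2$. The Hessian of $p$, restricted to $y^\perp$, has trace $-6p$ and determinant $4q-1$. On $y^\perp$, the Hessian of $p/|y|^2$ is obtained from it by subtracting $2pI$, and so has eigenvalues $-5p\pm(1+9p^2-4q)^{1/2}$. Since $q\ge\sqrt3|p|$ and $|p|\le3^{-3/2}$, their moduli are at most $1+(5-2\sqrt3)|p|<4/3$. So $H$ is convex, and $H=H_K$ for a convex body $K$. Let $L$ be $K$ rotated by $\pi/4$ about the $y_3$-axis. Both $K-K$ and $L-L$ are the ball of radius $2$.

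For a function $h$ on $\R^3$, put $h^\pm(s)=h(\pm(s_1,s_2,1))$. At $s=0$, the Hessians of $H_K^\pm$ and $H_L^\pm$ are $I\pm\frac34S$ and $I\pm\frac34S'$, where, for a suitable direction of rotation,
\[
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S'=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Suppose that (7) holds. The convex functions $H_M^\pm$, $H_{M'}^\pm$ have Hessians almost everywhere. These are bounded near $0$, because $H_M^\pm+H_{M'}^\pm$ is smooth. Passing to the limit along a suitable sequence $s\to0$, we obtain positive semidefinite matrices $X_\pm$, $Y_\pm$ with
\[
X_\pm+Y_\pm=I\pm\tfrac34S,\qquad X_\mp+Y_\pm=I\pm\tfrac34S'.
\]
Then $X_+-X_-=\frac34(S-S')$ and $Y_+-Y_-=\frac34(S+S')$ both have eigenvalues $\pm\frac34\sqrt2$. So each of the four matrices has trace at least $\frac34\sqrt2$. But the four traces add up to $4<3\sqrt2$, a contradiction. (This matrix obstruction is known from joint measurements of spin; see [4].)

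Theorem 3.2 is proved.

\section{Proof of Theorem 3.3}

We take $\hat f_j=P^{n-j}(P^*)^jQ$, where $P$ is an explicit irreducible function of infinite type, and $Q$ is provided by the following lemma of Bertini type. Its proof uses the classical device of smoothing normal crossings. We write $Z(h)=\{h=0\}$ and $\Reg h=\{h=0,\ dh\ne0\}$.

\medskip
\textbf{Lemma 6.1}: \textit{Let $\mathcal F$ be a Fr\'echet space of entire functions on $\C^d$, $d\ge2$, in which convergence implies locally uniform convergence. Suppose that $\mathcal F$ is stable under multiplication by polynomials and that its elements have no common zero. Then the $h\in\mathcal F$ for which $Z(h)=\Reg h$ and this set is connected (possibly empty) form a residual set.}
\medskip

\emph{Proof.} Let $\mathcal B$ be a closed ball in $\C^d$. Let $\mathcal U$ be the set of $h\in\mathcal F$ such that $Z(h)\cap\mathcal B$ lies in a connected subset of $\Reg h$. It suffices to show that $\mathcal U$ is open and dense, and then to exhaust $\C^d$ by countably many balls. We start with an observation.

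($*$) \emph{Let $h_\nu\to h\not\equiv0$, and let $\Gamma\subset Z(h)$ be a compact connected set containing $Z(h)\cap\mathcal B$. Suppose that each point of $\Gamma$ has an open neighborhood $O$ such that $Z(h_\nu)\cap O$ is a connected subset of $\Reg h_\nu$ for large $\nu$. Then $h_\nu\in\mathcal U$ for large $\nu$.}

Indeed, cover $\Gamma$ by finitely many such sets $O_i$. If $O_i\cap O_j$ meets $\Gamma$, then it meets $Z(h_\nu)$ for large $\nu$, by Hurwitz's theorem. As $\Gamma$ is connected, so is $Z(h_\nu)\cap\bigcup O_i$. This set contains $Z(h_\nu)\cap\mathcal B$ for large $\nu$, since $h$ has no zeros on the compact set $\mathcal B\setminus\bigcup O_i$.

A neighborhood $O$ as in ($*$) exists at each point of $\Reg h$: if $h$ is used as a local coordinate, then $Z(h_\nu)$ is a graph in a small polydisc, by Rouch\'e's theorem. Also, a compact subset of a connected manifold lies in a compact connected subset. Hence $\mathcal U$ is open.

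We now approximate a given $h\in\mathcal F$ by elements of $\mathcal U$. Choose finitely many $e_i\in\mathcal F$ with no common zero near $\mathcal B$. By Sard's theorem, $0$ is a regular value of $h+\sum c_ie_i$ near $\mathcal B$ for almost all $(c_i)$. So we may assume that $\emptyset\ne Z(h)\cap\mathcal B\subset\Reg h$. Let $W_1,\dots,W_k$ be the irreducible components of $Z(h)$ that meet $\mathcal B$. Each $W_i^\circ=W_i\cap\Reg h$ is a connected manifold of positive dimension, dense in $W_i$.

The complex linear forms $\ell$ for which $\{\ell=1\}$ meets $W_i^\circ$ transversally at some point form an open set. We claim that it is dense. The forms that are constant on $W_i$ make up a proper subspace. Consider an open ball of forms, with center $\ell_0$ and radius $\eta$, that avoids this subspace. If no form in the ball takes the value $1$ on $W_i$, then $|1-\ell_0(z)|\ge\eta|z|$ on $W_i$. Thus $\ell_0:W_i\to\C$ is proper. It is also open, being non-constant. So it is onto, a contradiction. Hence $\ell(z)=1$ for some $\ell$ in the ball and some $z\in W_i$. Take $z'\in W_i^\circ$ close to $z$ at which $\ell|_{W_i^\circ}$ has non-zero differential. Then $\ell/\ell(z')$ lies in the ball and has the required property.

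Consequently, there is an arbitrarily small $\ell$ such that $\Pi=\{\ell=1\}$ misses $\mathcal B$ and meets each $W_i^\circ$ transversally at a point $p_i$. The function $h'=(1-\ell)h$ is close to $h$. The manifolds $W_i^\circ\setminus\Pi$ and $\Pi\setminus Z(h)$ are connected and lie in $\Reg h'$, and each of the two contains an arc tending to $p_i$. So there is a compact connected set $\Gamma\subset\Reg h'\cup\{p_1,\dots,p_k\}$ containing $Z(h')\cap\mathcal B$.

Choose $e\in\mathcal F$ with $e(p_i)\ne0$ for all $i$, and put $h_\nu=h'+e/\nu$. Near $p_i$, the functions $x_1=h/e$ and $x_2=1-\ell$ are part of a coordinate system. In a small polydisc, $Z(h_\nu)$ is given by $x_1x_2=-1/\nu$, and so it is a connected subset of $\Reg h_\nu$. By ($*$), $h_\nu\in\mathcal U$ for large $\nu$. Lemma 6.1 is proved.

\medskip
\emph{Step 1: functions of one variable.} For a positive integer $q$ and $k\ge0$, put
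\[
q_k=2^kq,\qquad s_k(\tau)=\frac{\sin(\pi\tau/q_k)}{\pi\tau/q_k}.
\]
Thus $s_k$ is the Fourier transform of the uniform probability measure on $I_k=[-\pi/q_k,\pi/q_k]$. Define $\psi_0$ by $\hat\psi_0(z)=s_0(z_1)^n\hat\psi(z)$. Fix $q$ so large that
\[
\supp\psi+(nI_0\times\{0\})\subset D,\qquad\|\mathcal A^{n-j}(\mathcal A^*)^j(\psi_0-\psi)\|_{C^l}<\epsilon/2,\quad0\le j\le n. \tag{16}
\]
Choose disjoint finite sets $\Lambda_k\subset\{q_k,2q_k,\dots\}$ with $\sum_{\lambda\in\Lambda_k}1/\lambda\ge1$, and let $\Lambda=\bigcup_{k\ge0}\Lambda_k$. Then $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, while $\Lambda\setminus q_k\mathbb Z$ is finite for each $k$. Put
\[
\gamma(\tau)=\prod_{\lambda\in\Lambda}\Big(1-\frac\tau\lambda\Big)e^{\tau/\lambda},\qquad
r(\tau)=\sum_{\lambda\in\Lambda}\frac{2^{-\lambda}}{\tau-\lambda},\qquad
S_k(\tau)=s_k(\tau)\prod_{\lambda\in\Lambda\setminus q_k\mathbb Z}\Big(1-\frac\tau\lambda\Big).
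\]
Then $S_0=s_0$, and $S_k/\gamma$ is entire with no zeros in $|\tau|<q_k$. If an entire function $S$ vanishes on $\Lambda$, then the maximum principle, applied to each $S(\tau)/(\tau-\lambda)$, gives
\[
|r(\tau)S(\tau)|\le\max_{|\tau'-\tau|\le2}|S(\tau')|.
\]
So $\gamma$ and $\gamma r$ are entire of order at most $1$; they have no common zero. Also, by (4), $S_k$ and $rS_k$ are Fourier transforms of distributions supported in $I_k$.

\emph{Step 2: the factor $P$.} Let $\sigma$ be the polynomial symbol of $\mathcal A$, so that $\sigma^*$ is the symbol of $\mathcal A^*$. Fix an integer $m>\deg\sigma$. For $\delta\in\C\setminus\{0\}$ such that $\sigma/\delta$ has a non-real coefficient, let
\[
P(z)=\gamma(z_1)\big(\sigma(z)+\delta z_2^m+\delta r(z_1)\big). \tag{17}
\]
This function is entire of order at most $1$, and it does not vanish when $z_1\in\Lambda$. Its zero set $V$ is given by
\[
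z_2^m+\sigma(z)/\delta+r(z_1)=0,\qquad(z_1,z_3,\dots,z_d)\in\Omega=(\C\setminus\Lambda)\times\C^{d-2}. \tag{18}
\]
Equation (18) is monic in $z_2$, so the projection $V\to\Omega$ is proper and finite. As $\Omega$ is connected, every irreducible component of $V$ projects onto $\Omega$.

Fix $\lambda\in\Lambda$ and substitute $z=(\lambda+t^m,s/t,0,\dots,0)$. After multiplication by $t^m$, (18) becomes $s^m+2^{-\lambda}+t\Theta(t,s)=0$, with $\Theta$ holomorphic for small $t$. The implicit function theorem gives a holomorphic solution $s(t)$ with $s(0)\ne0$. For small $t\ne0$, we obtain a connected curve in $V$. Since $t/s(t)$ is injective near $0$, this curve contains $m$ distinct points over each point of its projection. So it contains whole fibers of $V\to\Omega$, and $\partial P/\partial z_2\ne0$ on it. Therefore, it meets every component of $V$, and it meets only one. Thus $V$ is irreducible and $\dv P=V$.

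The equation of $\overline V$ is (18) with $(\sigma/\delta)^*\ne\sigma/\delta$ in place of $\sigma/\delta$. Both equations are monic with generically simple roots, so $\overline V\ne V$.

We claim that
\[
\text{no entire function of exponential type has divisor }kV+k'\overline V,\quad k,k'\ge0,\ k+k'\ge1. \tag{19}
\]
Otherwise, $P^k(P^*)^{k'}$ would be of exponential type, by the uniqueness in Theorem 2.1. So would be its derivative of order $m(k+k')$ in $z_2$, which is a non-zero constant times $\gamma(z_1)^{k+k'}$. This contradicts (C).

\emph{Step 3: the space of cofactors.} Let $X$ be the Fr\'echet space of smooth functions on $\R^d$ supported in $\overline D$. Let $\mathcal F$ consist of the entire functions $Q$ such that
\[
\gamma(z_1)^nr(z_1)^jQ(z)=\hat w_j(z)\quad\text{with }w_j\in X,\quad j=0,\dots,n,
\]
with the topology induced from $X^{n+1}$. We have $(|\gamma|^n+|\gamma r|^n)|Q|=|\hat w_0|+|\hat w_n|$. So a Cauchy sequence in $\mathcal F$ converges locally uniformly, and $\mathcal F$ is complete. Clearly, $\mathcal F$ is stable under multiplication by polynomials. By Step 1, it contains
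\[
Q_{v,k}(z)=\hat v(z)\big(S_k(z_1)/\gamma(z_1)\big)^n
\]
whenever $v\in C_c^\infty(D)$ and $\supp v+(nI_k\times\{0\})\subset D$; the corresponding $w_j$ are supported in this sum. Since $k$ may be arbitrarily large, these functions have no common zero. Thus Lemma 6.1 applies to $\mathcal F$.

For $Q\in\mathcal F$, define $f_0,\dots,f_n$ by
\[
\hat f_j=P^{n-j}(P^*)^jQ. \tag{20}
\]
By (17), $f_j$ is a sum of differential operators applied to $w_0,\dots,w_n$, with constant coefficients that are polynomials in $\delta$, $\bar\delta$. So $Q\mapsto f_j$ is a continuous linear map from $\mathcal F$ to $X$. For $Q=Q_{\psi,0}$, we have $f_j\to\mathcal A^{n-j}(\mathcal A^*)^j\psi_0$ in $X$ as $\delta\to0$. Fix a sufficiently small $\delta$ as in Step 2. By (16), the inequalities in item (i) then hold for all $Q$ in a neighborhood of $Q_{\psi,0}$.

\emph{Step 4: the choice of $Q$.} Each of the following conditions defines a residual subset of $\mathcal F$:

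(a) $Z(Q)=\Reg Q$, and this set is connected;

(b) $Q$ has a zero $\zeta$ with $Q^*(\zeta)P(\zeta)P^*(\zeta)\ne0$;

(c) $\supp f_j=\overline D$ for all $j$.

For (a), this is Lemma 6.1. Condition (b) is open by Hurwitz's theorem. To see that it is dense, take $Q\ne0$ and a large $\zeta\in\C^d\setminus\R^d$ with $(Q^*PP^*)(\zeta)\ne0$. Multiply $Q$ by $1-z\cdot\bar\zeta/|\zeta|^2$, which vanishes at $\zeta$ but not at $\bar\zeta$. For (c), fix $j$ and a ball from a countable base of $D$. The $Q$ for which $f_j$ vanishes on this ball form a closed subspace. This subspace is proper: it does not contain $Q_{v,k}$ if $v\ne0$ is supported in the ball and $k$ is large.

By Baire's theorem, we can choose $Q$ satisfying (a)--(c) in the neighborhood from Step 3. Then item (i) holds. By (a) and (b), $W=\dv Q$ is a single irreducible hypersurface of multiplicity one, and $V$, $\overline V$, $W$, $\overline W$ are distinct. By (20), the $|\hat f_j|$ coincide on $\R^d$, and
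\[
\dv\hat f_j=(n-j)V+j\overline V+W.
\]
No two of these divisors are equal or conjugate. By Theorem 3.1(iii), $N(f_0)=\frac12(n+1)\cdot2=N$. This gives item (ii).

If $\hat f_j$ is a product of two entire functions of exponential type, then the divisor of one of them does not contain $W$. By (19), that function has no zeros. A zero-free Fourier transform of an element of $\E$ equals $ce^{-iyz}$ with $y\in\R^d$, by Theorem 2.1 and (4). This gives item (iii).

Theorem 3.3 is proved.

\section{Proof of Theorem 3.4}

Item (i) follows from (6) and Lemma 5.1. It implies the sufficiency in item (ii), because then $g=f^P$ or $\tilde g=f^P$.

For the necessity, we isolate the cross-correlations, as is done in [6] for $d=1$. Put $F_k=\hat f_k$ and $G_k=\hat g_k$. The distributions $f_j*\tilde f_k$ and $g_j*\tilde g_k$ are supported in the open set $D_j-D_k$. By (9), the equality $f*\tilde f=g*\tilde g$ splits into
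\[
G_jG_k^*=F_jF_k^*\quad(j\ne k),\qquad\sum_kG_kG_k^*=\sum_kF_kF_k^*. \tag{21}
\]
In particular, $G_k\not\equiv0$ for all $k$.

If $n\ge3$, then for distinct $j,k,l$, almost everywhere on $\R^d$,
\[
|G_k|^2=\frac{|G_kG_j|\,|G_kG_l|}{|G_jG_l|}=|F_k|^2.
\]
If $n=2$, then (21) gives $(|G_1|^2-|F_1|^2)(|G_1|^2-|F_2|^2)=0$ on $\R^d$. By real analyticity, one of the two brackets vanishes identically. If it is the second one, we replace $(g_1,g_2)$ by $(\tilde g_2,\tilde g_1)$, which preserves (21). So, in all cases, we may assume that $G_kG_k^*=F_kF_k^*$ for every $k$.

Dividing the first equality in (21) by this one gives $G_j/G_k=F_j/F_k$. Hence $G_k/F_k=\hat g/\hat f$ for all $k$. By the proof of Theorem 3.1(ii), $\hat g/\hat f=P^*/P$ for a factor $P$ of $\hat f$ such that $\dv P$ and $\dv P^*$ have no common component. From $G_kP=F_kP^*$, we conclude that $P$ is a factor of each $F_k$ and that $g_k=f_k^P$.

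Theorem 3.4 is proved.

\section*{References}

[1] R. Barakat, G. Newsam, ``Necessary conditions for a unique solution to two-dimensional phase recovery'', J. Math. Phys., 25, 3190--3193 (1984)

[2] G. Bianchi, ``The covariogram and Fourier--Laplace transform in $\C^n$'', Proc. London Math. Soc., 113, 1--23 (2016); arXiv:1312.7816

[3] R. P. Boas, ``Entire Functions'', Academic Press (1954)

[4] P. Busch, ``Unsharp reality and joint measurements for spin observables'', Phys. Rev. D, 33, 2253--2261 (1986)

[5] E. M. Chirka, ``Complex Analytic Sets'', Kluwer (1989)

[6] T. R. Crimmins, J. R. Fienup, ``Uniqueness of phase retrieval for functions with sufficiently disconnected support'', J. Opt. Soc. Am., 73, 218--221 (1983)

[7] P. Grohs, S. Koppensteiner, M. Rathmair, ``Phase retrieval: uniqueness and stability'', SIAM Review, 62, 301--350 (2020); arXiv:1901.07911

[8] E. M. Hofstetter, ``Construction of time-limited functions with specified autocorrelation functions'', IEEE Trans. Inf. Theory, 10, 119--126 (1964)

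[9] L. H\"ormander, ``The Analysis of Linear Partial Differential Operators I'', Springer (1983)

[10] L. H\"ormander, R. Sigurdsson, ``Growth properties of plurisubharmonic functions related to Fourier--Laplace transforms'', J. Geom. Anal., 8, 251--311 (1998)

[11] Ph. Jaming, ``Phase retrieval techniques for radar ambiguity problems'', J. Fourier Anal. Appl., 5 (1999)

[12] P. Lelong, L. Gruman, ``Entire Functions of Several Complex Variables'', Springer (1986)

[13] Y. Liu, X. Lu, Q. Sun, K. Yang, ``A solution to the covariogram problem in $\R^3$'', arXiv:2612.06120 (2026)

[14] R. G. Novikov, T. Xu, ``On non-uniqueness of phase retrieval in multidimensions'', J. Fourier Anal. Appl., 32, 26 (2026); numbering as in arXiv:2407.05030

[15] R. G. Novikov, T. Xu, ``On phase retrieval for continuous and discrete Fourier transforms'', arXiv:2604.25662 (2026)

[16] J. Rosenblatt, ``Phase retrieval'', Commun. Math. Phys., 95, 317--343 (1984)

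[17] J. Rosenblatt, P. D. Seymour, ``The structure of homometric sets'', SIAM J. Algebraic Discrete Methods, 3, 343--350 (1982)

[18] J. L. C. Sanz, T. S. Huang, ``Phase reconstruction from magnitude of band-limited multidimensional signals'', J. Math. Anal. Appl., 104, 302--308 (1984)

[19] I. S. Stefanescu, ``On the phase retrieval problem in two dimensions'', J. Math. Phys., 26, 2141--2160 (1985)

[20] A. Walther, ``The question of phase retrieval in optics'', Optica Acta, 10, 41--49 (1963)

\end{document}
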